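# THE LARGEST ADMISSIBLE DERIVATIVE ERROR IN NEWTON-LIKE METHODS WITH CONSTANT DAMPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study damped Newton-like methods for $F(x)+G(x)=0$ in Banach spaces, under conditions of Mysovskii type. Relative to $F'$, the nondifferentiable term $G$ has Lipschitz constant $k<1$, and the derivative is approximated with error $b$. The usual majorizing sequences require $2b+k<1$. We show that some constant damping factor in $(0,1]$ guarantees local convergence in all Banach spaces if and only if
$$b\int_0^\infty\frac{x^2\coth x}{\sinh x-kx}\,dx<\frac{\pi^2}{4}.$$
In particular, $4b^2+k<1$ suffices. We also prove a semilocal theorem and find the exact threshold for each fixed factor. As $k\to1$, variable factors in $(0,1]$ cannot improve the threshold to leading order.

**MSC 2020.** 65J15, 65H10, 47J25, 49M15.

**Keywords.** Banach space, Newton-like method, nondifferentiable term, damping, majorizing sequence, semilocal convergence.

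## 1. INTRODUCTION

Let $X,Y$ be real Banach spaces. We consider the equation
$$H(x):=F(x)+G(x)=0,\tag{1}$$
where $F$ and $G$ map an open ball $U(x_0,R)\subset X$ into $Y$. The operator $F$ is continuously Fréchet-differentiable with invertible derivative, and $G$ is only Lipschitz continuous. Given approximations $A(x)\in L(X,Y)$ of $F'(x)$, we use the method
$$x_{n+1}=x_n-\lambda_nA(x_n)^{-1}H(x_n),\qquad 0<\lambda_n\le1\quad(n\ge0).\tag{2}$$
For $\lambda_n=1$ this is the Newton-like method studied by Argyros in [3]. A constant factor $\lambda_n=\lambda$ replaces $A$ by $A/\lambda$ and leaves the cost of a step unchanged.

Our conditions are that, for all $v,x,y\in U(x_0,R)$,
$$\|F'(v)^{-1}[F'(y)-A(x)]\|\le w(\|y-x\|)+b,\tag{3}$$
$$\|F'(v)^{-1}[G(x)-G(y)]\|\le k\|x-y\|,\tag{4}$$
$$\|F'(v)^{-1}H(x_0)\|\le\eta.\tag{5}$$
Here $w$ is nondecreasing on $[0,\infty)$, $w(0)=0$, $0\le b<1$, $0<k<1$ and $\eta>0$. These conditions follow the Mysovskii-type conditions of [3, Remark 12]. We normalize by $F'(v)^{-1}$ instead of $A(v)^{-1}$, so that $k$ depends only on the equation.

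In the majorant approach to (1), as in [2], [3], [9], [14], [16], each step is estimated from the preceding one, and the effects of $b$ and $k$ add up. When $F$ is the identity, the estimate reads
$$\|H(x_{n+1})\|\le\Big(1-\lambda_n+\lambda_n\frac{b+k}{1-b}\Big)\|H(x_n)\|.$$
Whatever the damping, it gives convergence only if
$$2b+k<1.\tag{6}$$
This is the counterpart of the standing condition $a+b<1$ of [3]. Relative errors are well understood when $G=0$ (see [11], [12]), but we know of no result in general Banach spaces that goes beyond (6) under (3)–(5).

We ask how large $b$ can be once damping is allowed. Put
$$M_0(k)=\frac4{\pi^2}\int_0^\infty\frac{x^2\coth x}{\sinh x-kx}\,dx.\tag{7}$$
We prove the following.

(a) For each constant factor $\lambda\in(0,1]$, a scalar equation defines a number $M_\lambda(k)$. If $bM_\lambda(k)<1$, method (2) converges linearly under explicit conditions on $\eta$ and $R$ (Theorem 2). If $bM_\lambda(k)\ge1$, it can fail from points arbitrarily close to the solution, even when $F$ is the identity (Theorem 8).

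(b) We have $\inf_\lambda M_\lambda(k)=M_0(k)$ (Theorem 6). Constant damping therefore raises the threshold for $b$ from $(1-k)/2$ to exactly $1/M_0(k)$. This number is at least $\frac12\sqrt{1-k}$, and is asymptotic to $\frac{\pi}{2\sqrt6}\sqrt{1-k}$ as $k\to1$.

(c) If $b\ge\frac{\pi}{2\sqrt6}\sqrt{1-k}$, there are an equation, an approximation $A$ and a starting point for which every sequence of factors in $(0,1]$ fails (Theorem 9). This covers all line searches with factors in that range.

The proofs use ideas from the theory of averaged nonexpansive maps.

- Bounding all the distances between iterates at once is due to Baillon and Bruck [4].
- Bravo and Cominetti [5] formulated these bounds as transport problems and built extremal maps from the dual solutions. Our Lemmas 1 and 7 adapt their arguments. See [6] for Halpern iterations of Lipschitz maps.
- Bravo, Cominetti and Pavez-Signé [7] treated nonexpansive maps with absolute errors, using the independent coupling of [10]. That coupling gives our bound (23), which has the right order in $1-k$ but not the right constant.

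These papers do not address the threshold for relative errors.

## 2. SEMILOCAL CONVERGENCE OF METHOD (2) WITH CONSTANT DAMPING

Fix $\lambda\in(0,1]$, and put $\beta=1-\lambda$ and $\rho=1-\lambda(1-k)$. For $h\ge1$, let $I_h$ and $J$ be integer random variables with
$$\Pr(I_h=i)=\frac{\lambda\beta^{h-i}}{1-\beta^h}\quad(1\le i\le h),\qquad \Pr(J=j)=\lambda\beta^j\quad(j\ge0),\tag{8}$$
where $0^0=1$. For a bounded sequence $d=(d_h)_{h\ge1}$ define
$$(Td)_h=(1-\beta^h)\big(2+k\inf \mathbb E\,d_{I_h+J}\big).\tag{9}$$
The infimum is over all couplings, that is, all joint laws with marginals (8).

The map $T$ preserves order and is a $k$-contraction in the supremum norm. From now on $d$ denotes its fixed point, and $d_0=0$. We set
$$M_\lambda(k)=d_1/\lambda=2+k\,\mathbb E\,d_{1+J}.\tag{10}$$
By the contraction principle, $0\le d_h\le2/(1-k)$ and $M_\lambda(k)$ is continuous in $k$. Also $M_1(k)=2/(1-k)$, so the condition $bM_1(k)<1$ is (6).

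The sequence $d$ is nondecreasing. Indeed, $I_h$ is stochastically smaller than $I_{h+1}$, so every coupling of $I_{h+1}$ and $J$ can be extended by a variable $I_h\le I_{h+1}$. Hence $T$ preserves the nonnegative nondecreasing sequences.

The next lemma takes the place of the usual majorizing sequence.

**LEMMA 1.** *Let $S$ be a $k$-Lipschitz map from a subset of a Banach space, with norm $|\cdot|$, into that space. Let $y_0,\dots,y_n$ lie in its domain, with $|S(y_0)-y_0|\le\eta$ and*
$$y_{i+1}=\beta y_i+\lambda(S(y_i)+e_i),\qquad |e_i|\le\varepsilon\quad(0\le i<n).\tag{11}$$
*Then*
$$|S(y_n)-y_n|\le\rho^n\eta+(M_\lambda(k)-1)\varepsilon.\tag{12}$$

*Proof.* For $i\ge0$ put $z_i=S(y_i)$, and define scalars by
$$t_0=0,\qquad \zeta_i=\eta+kt_i,\qquad t_{i+1}=\beta t_i+\lambda\zeta_i.$$
Then $\zeta_i-t_i=\rho^i\eta$. For $i<0$ put $z_i=y_0$, $e_i=0$ and $\zeta_i=0$. With $u_i=z_i+e_i$, iteration of (11) gives
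$$y_m=\mathbb E\,u_{m-1-J},\qquad y_{m+h}-y_m=(1-\beta^h)\,\mathbb E\,[u_{m-1+I_h}-u_{m-1-J}]\tag{13}$$
for every coupling. The same identities hold with $t,\zeta$ in place of $y,u$.

We show by induction on $j\le n$ that
$$|y_j-y_i|\le t_j-t_i+\varepsilon d_{j-i}\qquad(0\le i\le j).\tag{14}$$
The case $j=0$ is trivial. For a given $j$, inequality (14) implies
$$|z_j-z_i|\le\zeta_j-\zeta_i+k\varepsilon d_{j-i}\qquad\text{for all integers } i\le j.\tag{15}$$
For $i\ge0$ this is the Lipschitz condition. For $i<0$ it follows from $|z_j-y_0|\le k|y_j-y_0|+\eta$ and $d_j\le d_{j-i}$. Inequality (15) is also trivially true for $j<0$.

Suppose (14) holds for all $j<m+h$. By (13) and (15),
$$|y_{m+h}-y_m|\le t_{m+h}-t_m+\varepsilon(1-\beta^h)(2+k\,\mathbb E\,d_{I_h+J}).$$
Taking the infimum over couplings completes the induction.

Finally, $z_n-y_n=\mathbb E[z_n-z_{n-1-J}-e_{n-1-J}]$. By (15), its norm is at most $\zeta_n-t_n+\varepsilon(1+k\,\mathbb E\,d_{1+J})$, which is the right side of (12). □

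We can now prove the semilocal convergence theorem.

**THEOREM 2.** *Assume (3)–(5), and let $M=M_\lambda(k)$. Suppose there is $\sigma>0$ such that, with $\varepsilon=\sigma\big(b+\int_0^1w(\lambda\sigma t)\,dt\big)$,*
$$\eta+(M-1)\varepsilon\le(1-b)\sigma,\qquad R_0:=\frac{\eta+\varepsilon}{1-k}<R.\tag{16}$$
*Then the iterates (2) with $\lambda_n=\lambda$ exist, lie in $\overline U(x_0,R_0)$, and converge to a solution $x^*$ of (1).*

*Moreover, let $N$ be an integer such that $q:=\rho^N+\frac{(M-1)\varepsilon}{(1-b)\sigma}<1$; such integers exist by (16). Then*
$$\|x_n-x^*\|\le\frac{(1-b)\sigma}{1-k}\,q^{\lfloor n/N\rfloor}\qquad(n\ge0).\tag{17}$$

*Proof.* Give $Y$ the norm $|y|=\sup_v\|F'(v)^{-1}y\|$. It is equivalent to the original norm, because (3) gives $\|F'(v)^{-1}F'(x_0)\|\le1+2b+w(R)$. In this norm, let $B$ be the open ball of radius $R$ and $B_0$ the closed ball of radius $R_0$, both centered at $y_0=F(x_0)$.

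We use the quantitative inverse function theorem [13]: if $F$ is $C^1$ on $U(x_0,R)$ and every $F'(v)^{-1}$ has norm at most $1$, there is a $C^1$ map $\Psi:B\to U(x_0,R)$ with $\Psi(y_0)=x_0$ and $F(\Psi(y))=y$. Since $\Psi'=F'(\Psi)^{-1}$, the map $\Psi$ is open and $1$-Lipschitz. The set $\Psi(B_0)$ is closed, since it consists of the $x\in\overline U(x_0,R_0)$ with $F(x)\in B_0$ and $\Psi(F(x))=x$.

By (4) and (5), $S=-G\circ\Psi$ is $k$-Lipschitz and $|S(y_0)-y_0|\le\eta$. Hence
$$S(y)+e\in B_0\qquad\text{whenever } y\in B_0,\ |e|\le\varepsilon.\tag{18}$$
In particular $S$ has a fixed point $y^*\in B_0$, and $x^*=\Psi(y^*)$ solves (1).

Suppose that $x_0,\dots,x_n\in\Psi(B_0)$ and that the points $y_i=F(x_i)$ satisfy (11). Then $H(x_n)=y_n-S(y_n)$, so Lemma 1 and (16) give
$$r_n:=|H(x_n)|\le(1-b)\sigma.$$
By (3) and the Banach lemma, $A(x_n)$ is invertible, and $s_n=-A(x_n)^{-1}H(x_n)$ satisfies $\|s_n\|\le r_n/(1-b)\le\sigma$.

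Put $x(t)=x_n+t\lambda s_n$ for $t\in[0,1]$. Whenever $x(t)\in U(x_0,R)$, we have
$$F(x(t))=(1-t\lambda)y_n+t\lambda\big(S(y_n)+e(t)\big),\qquad e(t)=\int_0^1[F'(x(tu))-A(x_n)]s_n\,du.\tag{19}$$
Condition (3) gives $|e(t)|\le\varepsilon\|s_n\|/\sigma\le\varepsilon$, so $F(x(t))\in B_0$ by (18). Thus $x(t)\in\Psi(B)$ if and only if $x(t)\in\Psi(B_0)$. The set of such $t$ is open, closed and nonempty, so it contains $1$. This completes the induction, with $e_n=e(1)$ and
$$|e_n|\le\frac{\varepsilon}{(1-b)\sigma}\,r_n.$$

Let $\bar r_m=\sup_{i\ge m}r_i$. Lemma 1, applied from the index $m$ onward, gives $\bar r_{m+N}\le q\bar r_m$. Since $\|x_n-x^*\|\le|y_n-y^*|\le r_n/(1-k)$, we obtain (17). □

**REMARK 3.** Let $w(r)=\ell r$. The first condition in (16) holds with $\sigma=2\eta/(1-bM)$ as soon as
$$bM<1,\qquad 2(M-1)\lambda\ell\eta\le(1-bM)^2.\tag{20}$$
If $\ell=0$ and (3), (4) hold on all of $X$, then $bM<1$ gives convergence from every starting point. □

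**COROLLARY 4.** *Let $H(x^*)=0$, let $F$ be $C^1$ near $x^*$, and let $F'(x^*)$ be invertible. Suppose that, for $x,y$ near $x^*$,*
$$\|F'(x^*)^{-1}[F'(x)-A(x)]\|\le b,\qquad\|F'(x^*)^{-1}[G(x)-G(y)]\|\le k\|x-y\|.$$
*If $bM_\lambda(k)<1$, method (2) with $\lambda_n=\lambda$ converges R-linearly to $x^*$ from every sufficiently close starting point.*

*Proof.* Choose $b'>b$ and $k'\in(k,1)$ with $b'M_\lambda(k')<1$. On a small ball $U(x^*,2R)$, conditions (3) and (4) hold with $w=0$ and the constants $b',k'$. We may also assume that $x-F'(x^*)^{-1}H(x)$ has Lipschitz constant less than $1$ there, so that $x^*$ is the only solution in the ball. As $x_0\to x^*$ we can take $\eta\to0$. Then $R_0\to0$ for the choice of $\sigma$ in Remark 3, and Theorem 2 applies. □

It remains to evaluate the constants. Their limit as $\lambda\to0$ is governed by the operator
$$(Pg)(p)=\int_0^\infty\frac{(1+p)g(y)}{(1+p+y)^2}\,dy=\int_0^\infty\frac{g((1+p)\xi)}{(1+\xi)^2}\,d\xi,$$
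which has norm $1$ on the bounded continuous functions on $[0,\infty)$.

**LEMMA 5.** *The unique bounded continuous solution of*
$$g(p)=\frac2{1+p}+k(Pg)(p)\tag{21}$$
*is positive and nonincreasing, and $g(0)=M_0(k)$.*

*Proof.* The second formula for $P$ shows that it preserves positive nonincreasing functions. The Neumann series then gives the first two assertions.

For $t>0$ consider the hypergeometric function $\chi_t(p)={}_2F_1(it,-it;1;-p)$. It is real analytic for $p>-1$, and
$$(1+p)(p\chi_t')'+t^2\chi_t=0,\qquad \chi_t(p)=\sum_{n\ge0}\frac{(-p)^n}{n!^2}\prod_{j=0}^{n-1}(j^2+t^2)\quad(|p|<1).$$
The function $t^2\chi_t^2+p(1+p)\chi_t'^2$ has derivative $-\chi_t'^2$. Hence $|\chi_t|\le1$ and $p|\chi_t'|\le t$ on $[0,\infty)$. These bounds justify the integrations by parts below. Put
$$m_n(t)=(n+1)\int_0^\infty\frac{\chi_t(y)\,dy}{(1+y)^{n+2}}=1+\int_0^\infty\frac{\chi_t'(y)\,dy}{(1+y)^{n+1}}.$$
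The differential equation gives
$$\frac{t^2m_n}{n+1}=-(n+1)\int_0^\infty\frac{y\chi_t'(y)\,dy}{(1+y)^{n+2}}=(n+1)(m_{n+1}-m_n).$$
Since $m_n\to\chi_t(0)=1$, it follows that
$$m_n(t)=\frac{|\Gamma(n+1+it)|^2}{n!^2},\qquad m_0(t)=\frac{\pi t}{\sinh\pi t}.$$
For $0\le p<1$, expansion of the kernel of $P$ yields
$$(P\chi_t)(p)=(1+p)\sum_{n\ge0}m_n(-p)^n=m_0+\sum_{n\ge1}\frac{t^2m_{n-1}}{n^2}(-p)^n=m_0\chi_t(p).$$
By analyticity, $P\chi_t=m_0(t)\chi_t$ on $[0,\infty)$.

Next we use the de Branges–Wilson integral [1, §3.6]: for $a_1,\dots,a_4>0$,
$$\frac1{2\pi}\int_0^\infty\Big|\frac{\prod_j\Gamma(a_j+it)}{\Gamma(2it)}\Big|^2dt=\frac{\prod_{j<l}\Gamma(a_j+a_l)}{\Gamma(a_1+a_2+a_3+a_4)}.$$
Take the parameters $(a,1,1,n+1)$ and let $a\to0$. Dominated convergence applies because $|\Gamma(a+it)|\le1/t$ for $0\le a\le1$. With $\omega(t)=2t\coth(\pi t)\,m_0(t)$, the result is
$$\int_0^\infty\omega(t)m_n(t)\,dt=\frac{n+1}{n+2}=(n+1)\int_0^\infty\frac{dy}{(1+y)^{n+3}}.\tag{22}$$

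Thus the bounded continuous functions $\int_0^\infty\omega(t)\chi_t(y)\,dt$ and $1/(1+y)$ have the same integral against each $(1+y)^{-n-2}$. They coincide, by the Weierstrass theorem in the variable $1/(1+y)$. Therefore
$$g(p)=2\int_0^\infty\frac{\omega(t)\chi_t(p)}{1-km_0(t)}\,dt$$
solves (21). Setting $p=0$ and $x=\pi t$ gives (7). □

**THEOREM 6.** *For $0<\lambda<1$,*
$$M_\lambda(k)\le\frac2{\sqrt{(1-\lambda)(1-k)}},\tag{23}$$
$$M_0(k)\le M_\lambda(k)\le M_0(k)\Big(1+\frac k{1-k}\log\frac1{1-\lambda}\Big).\tag{24}$$
*Consequently $\inf_{0<\lambda\le1}M_\lambda(k)=\lim_{\lambda\to0}M_\lambda(k)=M_0(k)\le2/\sqrt{1-k}$. Moreover,*
$$M_0(k)\sim\frac{2\sqrt6}{\pi\sqrt{1-k}}\qquad(k\to1).\tag{25}$$

*Proof.* Let $a\in(0,1)$ solve $\beta a^2=(1-k)(1-\lambda a)$, and put $\gamma=1-\lambda a$. Then $(\gamma-\beta)(1-\beta\gamma)=k\lambda^2\gamma$. For independent $I_h$ and $J$,
$$(1-\beta^h)\,\mathbb E\,\gamma^{I_h+J}=\frac{\lambda^2\gamma(\gamma^h-\beta^h)}{(\gamma-\beta)(1-\beta\gamma)}=\frac{\gamma^h-\beta^h}k.$$
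It follows that $\hat d_h=2(1-\gamma^h)/(1-k)$ satisfies $T\hat d\le\hat d$, so $d\le\hat d$. Hence $M_\lambda(k)\le2a/(1-k)$, and $a^2\le(1-k)/\beta$ gives (23).

To prove (24), write $M_0=M_0(k)$ and define
$$D(h)=\int_0^hg(e^s-1)\,ds\qquad(h\ge0).$$
By Lemma 5, $D$ is increasing, concave and $M_0$-Lipschitz. For real $h>0$ and $\theta$ uniform on $(0,1)$, put
$$\tilde I_h=\log(1+\theta(e^h-1)),\qquad\tilde J=-\log(1-\theta).$$
These variables have densities $e^{s-h}/(1-e^{-h})$ on $(0,h)$ and $e^{-s}$ on $(0,\infty)$. Since $e^{\tilde I_h+\tilde J}=1+e^h\theta/(1-\theta)$,
$$(1-e^{-h})\Pr(\tilde I_h+\tilde J>s)=\frac{e^h-1}{e^h+e^s-1}=\int_0^h\frac{e^{u+s}\,du}{(e^u+e^s-1)^2}.$$
Multiply by $D'(s)$ and integrate over $s>0$. The right side becomes $\int_0^h(Pg)(e^u-1)\,du$, so (21) gives the first of the identities
$$D(h)=(1-e^{-h})\big(2+k\,\mathbb E\,D(\tilde I_h+\tilde J)\big),\qquad M_0=2+k\,\mathbb E\,D(\tilde J).\tag{26}$$
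The second is (21) at $p=0$. The same computation for the partial sums of the Neumann series shows, by induction and passage to the limit, that $D\le2/(1-k)$.

We need a classical rearrangement inequality [8]. For given marginals, the expectation of a bounded continuous concave function of a sum of two nonnegative variables is smallest when both are nondecreasing functions of one variable. The coupling in (26) is therefore optimal.

Let $\delta=-\log\beta$, and put $\tilde d_h=D(h\delta)$ for integers $h\ge1$. Given any coupling of $I_h$ and $J$, take an independent variable $\Theta$ with density $e^{-s}/\lambda$ on $(0,\delta)$. Then $\delta I_h-\Theta$ and $\delta J+\Theta$ have the laws of $\tilde I_{h\delta}$ and $\tilde J$, and their sum is $\delta(I_h+J)$. Optimality in (26) gives $\tilde d\le T\tilde d$, so $\tilde d\le d$.

In the other direction, $I_h=\lceil\tilde I_{h\delta}/\delta\rceil$ and $J=\lfloor\tilde J/\delta\rfloor$ have the laws (8), and $\delta(I_h+J)\le\tilde I_{h\delta}+\tilde J+\delta$. Hence $T\tilde d\le\tilde d+kM_0\delta$. With $c=kM_0\delta/(1-k)$ we get $T(\tilde d+c)\le\tilde d+c$, so $d\le\tilde d+c$.

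Since $\tilde J\le\delta(1+J)\le\tilde J+\delta$, formulas (10) and (26) now give
$$M_0\le M_\lambda(k)\le M_0+kM_0\delta+kc=M_0+c.$$
This is (24). The statement about the infimum follows, because $M_1(k)>2/\sqrt{1-k}$.

Finally, the part of the integral (7) over $x>1$ is bounded in $k$. On $(0,1)$ substitute $x=u\sqrt{1-k}$ and use $\sinh x-kx\ge(1-k)x+x^3/6$. Dominated convergence gives
$$\sqrt{1-k}\,M_0(k)\to\frac4{\pi^2}\int_0^\infty\frac{du}{1+u^2/6}=\frac{2\sqrt6}\pi.\qquad\square$$

## 3. SHARPNESS OF THE CONDITIONS FOR METHOD (2)

By a *$(b,k)$-problem* we mean the following data: $X=Y$, $F=\mathrm{Id}$, a $k$-Lipschitz map $G:X\to X$, and operators $A(x)$ with $\|A(x)-\mathrm{Id}\|\le b$. Such a problem has exactly one solution. It satisfies (3) and (4) on all of $X$, with $w=0$.

Two operations will be useful. Translate each problem so that its solution is $0$.

- The $\ell_\infty$-sum of any family of $(b,k)$-problems, with $G$ and $A$ acting componentwise, is a $(b,k)$-problem.
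- Replacing $G(x)$ and $A(x)$ by $G(jx)/j$ and $A(jx)$ divides all orbits by $j$.

By summing the rescaled copies for $j=1,2,\dots$, we turn failure from one starting point into failure from points arbitrarily close to the solution.

Let $Z$ be $\mathbb Z$ or $\mathbb Z/N\mathbb Z$. Let $\lambda_n\in(0,1]$, and let $\pi_n$ be probability vectors on $Z$ with
$$\pi_{n+1}=(1-\lambda_n)\pi_n+\lambda_n\mathbf 1_n\qquad(n\in Z),\tag{27}$$
where $\mathbf 1_n$ is the unit mass at $n$. For a bounded pseudometric $\Delta$ on $Z$, and $\nu\in\ell_1(Z)$ with sum zero, put
$$\|\nu\|_\Delta=\sum_i|\nu(i)|+k\sup_f\sum_if(i)\nu(i),\tag{28}$$
where $f$ ranges over the functions that are $1$-Lipschitz for $\Delta$. By Kantorovich–Rubinstein duality [15, Theorem 1.14], the supremum equals the infimum of $\sum\gamma(i,j)\Delta(i,j)$ over all transport plans, that is, all $\gamma\ge0$ with marginals $\nu^+$ and $\nu^-$.

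**LEMMA 7.** *Let $0<b<1$, and let $\Delta$ be a bounded metric such that*
$$\|\pi_m-\pi_n\|_\Delta\ge\Delta(m,n),\qquad\|\mathbf 1_n-\pi_n\|_\Delta\ge1/b\qquad(m,n\in Z).\tag{29}$$
*Then there are a $(b,k)$-problem in a space $\ell_\infty(K)$ and distinct points $x_n$, $n\in Z$, that satisfy (2) and $\|H(x_n)\|\ge1/b-1$. Also $\|H(x_0)\|\le1+\sup\Delta$. If $Z$ is finite, $K$ can be taken finite.*

*Proof.* Let $K$ be the set of pairs $(f,\epsilon)$, where $f$ is $1$-Lipschitz with $f(0)=0$, and $\epsilon:Z\to[-1,1]$. If $Z$ is finite, this set is a polytope and we keep only its vertices. Define elements of $\ell_\infty(K)$ by
$$z_i(f,\epsilon)=kf(i),\qquad e_i(f,\epsilon)=\epsilon(i),\qquad x_n=\sum_i\pi_n(i)(z_i+e_i).$$
For every $\nu$ with sum zero, $\|\sum_i\nu(i)(z_i+e_i)\|=\|\nu\|_\Delta$. By (29), the $x_n$ are distinct and
$$\|z_m-z_n\|\le k\Delta(m,n)\le k\|x_m-x_n\|.$$
The coordinatewise formula $G(x)=-\inf_n(z_n+k\|x-x_n\|)$ therefore defines a $k$-Lipschitz map with $G(x_n)=-z_n$.

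The vector $s_n=z_n+e_n-x_n$ has norm $\|\mathbf 1_n-\pi_n\|_\Delta\ge1/b$. Choose a functional $\varphi_n$ of norm at most $b$ with $\varphi_n(s_n)=1$. Put $A(x_n)u=u-\varphi_n(u)e_n$, and $A(x)=\mathrm{Id}$ at all other points. Then $\|A(x)-\mathrm{Id}\|\le b$ and
$$A(x_n)s_n=s_n-e_n=-H(x_n).$$
By (27), $x_{n+1}=x_n+\lambda_ns_n$, which is (2). The bounds on $H$ follow from $\|e_n\|\le1$ and $z_0=0$. □

**THEOREM 8.** *Let $0<\lambda\le1$, $b<1$ and $bM_\lambda(k)\ge1$. There is a $(b,k)$-problem for which method (2), with $\lambda_n=\lambda$, fails to converge from starting points arbitrarily close to the solution.*

*If $bM_\lambda(k)>1$, the space can be taken finite-dimensional, with the maximum norm, and with nonconstant periodic orbits in every neighborhood of the solution.*

*Proof.* Let $Z=\mathbb Z$, and let $\pi_n$ be the law of $n-1-J$. The positive and negative parts of $\pi_{m+h}-\pi_m$ are $1-\beta^h$ times the laws of $m-1+I_h$ and $m-1-J$.

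Consider the map that sends a pseudometric $\Delta$ to the pseudometric $\|\pi_m-\pi_n\|_\Delta$. By duality, it acts as $T$ on translation invariant pseudometrics. Iterating from $0$, we see that $\Delta(m,n)=d_{|m-n|}$ is a metric with $\|\pi_m-\pi_n\|_\Delta=\Delta(m,n)$. By (27),
$$\|\mathbf 1_n-\pi_n\|_\Delta=d_1/\lambda=M_\lambda(k).$$
Lemma 7 gives an orbit whose residuals, and hence whose steps, are bounded away from zero. Summing rescaled copies proves the first assertion.

Now let $bM_\lambda(k)>1$. Choose $k'\in(0,k)$ with $bM_\lambda(k')>1$, and use $k'$ in (9) and (28). Project the $\pi_n$ to $\mathbb Z/N\mathbb Z$, where they remain distinct for distinct residues $n$. The map on pseudometrics is a $k'$-contraction. Its iterates $\Delta^{N,j}$ from $0$ are bounded by $2/(1-k')$, and they converge, uniformly in $N$, to a translation invariant metric $\Delta^N$ that is a fixed point.

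For fixed $m,n,j$ we have $\Delta^{N,j}(m,n)\to(T^j0)_{|m-n|}$ as $N\to\infty$. This follows by induction on $j$. For finitely supported $\nu$, the transport cost is a continuous function of finitely many distances. A general $\nu$ is handled by approximation, since all the norms involved are at most $\|\nu\|_1/(1-k')$.

Hence $\Delta^N(0,1)/\lambda\to M_\lambda(k')$, and (29) holds for large $N$. Lemma 7 gives a periodic orbit $\{x_n\}$ of a finite-dimensional $(b,k')$-problem. Translate its solution to $0$, so that $x_n\ne0$ and $\|G(x_n)\|\le k'\|x_n\|$.

Choose $c\in(0,1)$ so small that
$$k'(\|x_n\|+c\|x_m\|)\le k(\|x_n\|-c\|x_m\|)\qquad\text{for all } m,n.$$
The assignment $0\mapsto0$, $c^jx_n\mapsto c^jG(x_n)$ $(j\ge0)$ is then well defined and $k$-Lipschitz. Extend it as in Lemma 7. Use the operator $A(x_n)$ at each point $c^jx_n$, and the identity elsewhere. Each set $\{c^jx_n\}_n$ is a periodic orbit of the new problem. □

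Corollary 4 and Theorems 6 and 8 prove the equivalence stated in the abstract. We turn to variable factors. Let $\alpha\in(0,1)$ solve $\sin\pi\alpha=k\pi\alpha$. The product formula and the Taylor expansion of the sine give $\alpha^2\le1-k\le\pi^2\alpha^2/6$. Therefore
$$M_*(k):=2+\frac{2k\alpha}{(1-k)(1+\alpha)}\ \ge\ \frac{2\alpha}{1-k}\ \ge\ \frac{2\sqrt6}{\pi\sqrt{1-k}}.\tag{30}$$

**THEOREM 9.** *Let $b<1$ and $bM_*(k)\ge1$. There is a $(b,k)$-problem with the following property. Every neighborhood of its solution contains a point $x_0$ such that, for every sequence $\lambda_n\in(0,1]$, the iterates (2) satisfy $\inf_n\|H(x_n)\|>0$.*

*Proof.* First fix one sequence $(\lambda_n)_{n\ge0}$. Put $\lambda_n=1$ for $n<0$; then (27) determines all the $\pi_n$ on $Z=\mathbb Z$. Choose times with $\tau_{n+1}-\tau_n=\lambda_n$, and define the metric
$$\Delta(m,n)=\frac2{1-k}\big(1-e^{-\alpha|\tau_m-\tau_n|}\big).$$
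We verify (29).

Let $f$ be continuous and convex on $(-\infty,\tau_n]$, with $f(t)=O(e^{-\alpha t})$ as $t\to-\infty$. Put $\bar f(t)=\int_0^1f(t+\log\theta)\,d\theta$. Then $\bar f$ is convex and $\bar f'=f-\bar f$. The tangent line inequality gives
$$(1-\lambda_i)\bar f(\tau_i)+\lambda_if(\tau_i)\le\bar f(\tau_{i+1})\qquad(i<n).$$
For $m<n$ put $\mu=1-\prod_{i=m}^{n-1}(1-\lambda_i)$. By induction and (27),
$$\sum_{i=m}^{n-1}\pi_n(i)f(\tau_i)\le\bar f(\tau_n)-(1-\mu)\bar f(\tau_m),\qquad\sum_i\pi_n(i)f(\tau_i)\le\bar f(\tau_n).\tag{31}$$
The second inequality is the first one for $m<\min(n,0)$.

For $f(t)=e^{\alpha(t-\tau_n)}$ we have $\bar f(\tau_n)=1/(1+\alpha)$. Hence
$$\|\mathbf 1_n-\pi_n\|_\Delta=2+k\sum_i\pi_n(i)\Delta(i,n)\ge M_*(k),$$
which gives the second condition in (29).

For the first condition, fix $m<n$ and shift the times so that $\tau_m=0$ and $\tau_n=h$. Define a continuous nondecreasing function $\psi$ by
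$$\psi=0\ \text{ on }[0,e^{-\alpha h}],\qquad\psi(e^{-\alpha h}\theta^{-\alpha})=(1-\theta)^\alpha\quad(0<\theta<1).$$
Put $\Phi(u)=\int_0^u\psi$, and $\Phi^*(v)=\sup_{u\ge0}(uv-\Phi(u))$ for $0\le v\le1$. The latter is finite, because $1-\psi(u)=O(u^{-1/\alpha})$. Both functions are continuous, convex and nondecreasing.

The functions $f_1(t)=\Phi(e^{-\alpha t})$ and $f_2(s)=\Phi^*(e^{\alpha s})$, $s\le0$, are therefore convex and admissible in (31). Young's inequality gives
$$e^{-\alpha(t-s)}\le f_1(t)+f_2(s),$$
with equality when $t=h+\log\theta$ and $s=\log(1-\theta)$. Integrate it along this curve, and also along $t=\log\theta$, $s=\log(1-\theta)$. Since $\int_0^1\theta^{-\alpha}(1-\theta)^\alpha d\theta=\pi\alpha/\sin\pi\alpha=1/k$, we obtain
$$\bar f_1(h)+\bar f_2(0)=\frac{e^{-\alpha h}}k,\qquad\bar f_1(0)+\bar f_2(0)\ge\frac1k.\tag{32}$$

The positive part of $\pi_n-\pi_m$ is the restriction of $\pi_n$ to $\{m,\dots,n-1\}$, and the negative part is $\mu\pi_m$. Both have mass $\mu$. By (31) and (32), every transport plan $\gamma$ between them satisfies
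$$\sum_{i,j}\gamma(i,j)e^{-\alpha(\tau_i-\tau_j)}\le\bar f_1(h)-(1-\mu)\bar f_1(0)+\mu\bar f_2(0)\le\frac{e^{-\alpha h}-(1-\mu)}k.$$
Consequently
$$\|\pi_n-\pi_m\|_\Delta\ge2\mu+\frac2{1-k}\big(k\mu-e^{-\alpha h}+1-\mu\big)=\Delta(m,n),$$
and (29) is proved.

Lemma 7 thus gives, for each sequence of factors, a $(b,k)$-problem and a starting point from which that sequence keeps the residual at least $1/b-1$. The initial residuals are bounded independently of the sequence. So are the distances from the starting points to the solutions.

Take the $\ell_\infty$-sum of these problems over all sequences, with the starting point made up of the individual ones. Every sequence of factors fails in its own component. Summing rescaled copies completes the proof. □

We close with an example and two comparisons.

**EXAMPLE 10.** In $\mathbb R^m$ with the maximum norm, consider
$$x+B|x|=c,\qquad\|B\|\le0.99,$$
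where the absolute value is taken componentwise. Let $F(x)=x$ and $G(x)=B|x|-c$, and let $A(x)$ be any matrices with $\|A(x)-\mathrm{Id}\|\le0.03$.

Condition (6) would require $b<0.005$, and the undamped method can indeed fail. For $m=1$, $B=0.99$, $c=1.99$ and $A=0.97$, the solution $x^*=1$ is repelling, with multiplier $1-1.99/0.97<-1.05$.

For $\lambda=1/2$, estimate (23) gives $M_{1/2}(0.99)<28.3$, so $bM_{1/2}(0.99)<0.85$. By Remark 3, the damped method converges from every starting point, for all such $m$, $B$, $c$ and $A$. □

**REMARK 11.** The sharpness proved here concerns the relation between $b$ and $k$. We do not claim that the restrictions on $\eta$ and $R$ in (16) and (20) are optimal.

For variable factors in $(0,1]$, the threshold for $b$ lies between $1/M_0(k)$ and $1/M_*(k)$. By (25) and (30), the ratio of these bounds tends to $1$ as $k\to1$. We have not determined whether this threshold equals $1/M_0(k)$ for each fixed $k$. □

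**REMARK 12.** The threshold depends on the geometry of the space. For a $(b,k)$-problem in a Hilbert space and $x\ne x^*$, the vector $-H(x)$ makes an angle at most $\arcsin k$ with $x^*-x$, and at most $\arcsin b$ with $s=-A(x)^{-1}H(x)$. Also $\|s\|/\|x^*-x\|$ lies between $\frac{1-k}{1+b}$ and $\frac{1+k}{1-b}$. If $b^2+k^2<1$, a small constant factor therefore reduces the error by a fixed ratio at every step.

As $k\to1$, this argument admits $b\sim\sqrt2\sqrt{1-k}$. Theorems 6 and 9 show that the order $\sqrt{1-k}$ persists over all Banach spaces, where the best constant is $\pi/(2\sqrt6)$. □
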